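\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random coefficient AR(1) sequences: A short proof of Harris recurrence and regeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n=\rho_nX_{n-1}+\epsilon_n$, $n\ge1$, where the pairs $(\rho_n,\epsilon_n)$ are i.i.d. Athreya, Saha and Srivastava showed that this sequence is Harris recurrent and regenerative under logarithmic moment conditions and a minorization on an interval. We give a short self-contained proof. It uses no martingale or ergodic theorem, and it applies the Markov property only at fixed times. The continuity of the limit law, on which the original proof rests, is not needed for these conclusions. It enters only in the accompanying assertion that the interval is reached even without a minorization, and we obtain it from one application of bounded convergence. That assertion fails in one degenerate case, which we identify exactly.
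\end{abstract}

\section{Introduction}
Let $(\rho_n,\epsilon_n)$, $n\ge1$, be i.i.d.\ random vectors in $\R^2$, let $X_0$ be a real random variable independent of them, and put
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\qquad n=1,2,\ldots.
\end{equation}
This random coefficient autoregression is a Markov chain with transition function $P(x,B)=\Pb(\rho_1x+\epsilon_1\in B)$. We write $\Pb_x$ for probabilities given $X_0=x$. The standing assumption is
\begin{equation}\label{moments}
-\infty\le\E\log|\rho_1|<0,\qquad \E(\log|\epsilon_1|)^+<\infty,
\end{equation}
under which $X_n$ has a limit law $\pi$ (see \citet{V1979,B1986,BDM2016}). The main theorem of \citet[Theorem~3]{ASS2017} concerns the case $\Pb(\rho_1=0)=0$ and an interval $[c,d]$ of positive $\pi$-measure. It asserts that the interval is reached from every starting point, and that a minorization of $P$ on the interval makes the chain Harris recurrent and regenerative. Our purpose is to simplify the proof of this theorem. In related work, \citet{A2003} studied Harris recurrence for general iterated random Lipschitz maps. \citet{AG2011} deduced it from the ergodic theorem for irreducible chains with a stationary law and a transition density. No density is assumed here.

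We call $\{X_n\}$ \emph{regenerative} if there are finite random times $0=T_0<T_1<T_2<\cdots$ such that the cycles
$$\eta_j=\big(T_{j+1}-T_j,\ (X_i)_{T_j\le i<T_{j+1}}\big),\qquad j\ge0,$$
are independent and those with $j\ge1$ have a common law. As usual, the times may be defined on an enlargement of the probability space. The sequence is \emph{positive recurrent} if also $\E(T_2-T_1)<\infty$.

\citet{ASS2017} first show, by martingale convergence, that $\pi$ has no atoms. They then approximate $\Pb_x(X_n\in[c,d])$, follow the chain along a sequence of stopping times, and quote general results for Harris recurrence and regeneration. The first step is a theorem of \citet{G1974}. It has also been proved by estimating the mass near an atom \citep[Lemma~2.1]{BLM2008}, and by studying the set of largest atoms and symmetrizing \citep[Theorem~1.3]{AIR2009}.

Our proof rests on two observations. First, all that is needed is $\pi((c,d))>0$. Under the minorization this follows at once, because the \emph{minorizing measure} cannot have atoms. Second, where the theorem of Grincevi\v{c}ius is still required, it reduces to the fact that $\pi(\{y\})\to0$ as $|y|\to\infty$. After that, a single classical inequality, applied to three different sets, gives the hitting property, Harris recurrence and the finiteness of the regeneration times. The times themselves come from the splitting device of \citet{AN1978} and \citet{N1978}, which we write out.

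Section~2 deals with the limit law. The main theorem is stated and proved in Section~3. In Section~4 we compute the mean cycle length, which gives positive recurrence.

\section{Limit law of $X_n$ and its atoms}
Put $Z_0=1$, $Z_n=\rho_1\cdots\rho_n$ and $S_n=\sum_{k=1}^nZ_{k-1}\epsilon_k$. We first recall the standard convergence result.

\begin{theorem}\label{limit}
Assume \eqref{moments}. With probability $1$, $Z_n\to0$ and $S_n$ converges to a finite limit $X_\infty$. For every $X_0$, the sequence $X_n$ converges in distribution to $X_\infty$.
\end{theorem}

The usual proof is included in the appendix. Let $\pi$ be the law of $X_\infty$. Cutting the series after $n$ terms gives
\begin{equation}\label{cut}
X_\infty=S_n+Z_nY_n,\qquad Y_n=\epsilon_{n+1}+\rho_{n+1}\epsilon_{n+2}+\cdots,
\end{equation}
where $Y_n$ has law $\pi$ and is independent of $(S_n,Z_n)$. The case $n=1$ says that $\pi$ is stationary for $P$.

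The next result is the theorem of Grincevi\v{c}ius. It is used only for part (a) of Theorem~\ref{main}. Like the earlier proofs, ours starts from \eqref{cut}.

\begin{theorem}\label{atoms}
Assume \eqref{moments} and $\Pb(\rho_1=0)=0$. If $\pi$ has an atom, then $\pi$ is a point mass.
\end{theorem}
\begin{proof}
Write $m(y)=\pi(\{y\})$, and note that $m(y)\to0$ as $|y|\to\infty$. Let $a$ be an atom of largest mass $p>0$, and put $W_n=(a-S_n)/Z_n$. By \eqref{cut},
$$p=\Pb(Y_n=W_n)=\E\, m(W_n)\le p\,\Pb(X_\infty=a)+\E\big(m(W_n)\,\I(X_\infty\ne a)\big).$$
On $\{X_\infty\neq a\}$ we have $|W_n|\to\infty$ almost surely, since $S_n\to X_\infty$ and $Z_n\to0$. So the last term tends to $0$ by bounded convergence. Hence $p\le p^2$, that is, $p=1$.
\end{proof}

\section{Harris recurrence and regeneration of $X_n$}
For a Markov chain and a measurable set $A$, let $\tau_A$ be the first time $n\ge1$ at which the chain is in $A$, with $\tau_A=\infty$ if there is none.

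\medskip
\noindent\textbf{Definition 1.} A Markov chain is \textbf{Harris recurrent} with respect to a nonzero $\sigma$-finite measure $\phi$ if $\Pb_x(\tau_A<\infty)=1$ for every state $x$ and every $A$ with $\phi(A)>0$.

\begin{theorem}\label{main}
Assume \eqref{moments} and $\Pb(\rho_1=0)=0$. Let $C=[c,d]$, $-\infty<c<d<\infty$, satisfy $\pi(C)>0$.
\begin{enumerate}[(a)]
\item We have $\Pb_x(\tau_C<\infty)=1$ for all $x\in\R$, unless
\begin{equation}\label{exception}
\Pb(\rho_1>0)=1\quad\mbox{and}\quad \pi \mbox{ is the point mass at } c \mbox{ or at } d.
\end{equation}
If \eqref{exception} holds, then $\Pb_x(\tau_C<\infty)=0$ for some $x$.
\item Suppose that, for some $0<\alpha<1$ and some finite Borel measure $\phi$ with $\phi(C)>0$,
\begin{equation}\label{minor}
P(x,B)\ge\alpha\phi(B)\quad\mbox{for all } x\in C \mbox{ and all Borel sets } B.
\end{equation}
Then $\{X_n\}$ is Harris recurrent with respect to $\phi$; in particular, $\Pb_x(\tau_C<\infty)=1$ for all $x$. Moreover, $\{X_n\}$ is regenerative for every initial law.
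\end{enumerate}
\end{theorem}

This is Theorem~3 of \citet{ASS2017}, with the same hypotheses. The case \eqref{exception} is not excluded there, but it has to be (see Example~1). It cannot occur under \eqref{minor}, so the conclusions in (b) hold exactly as originally stated.

We need one lemma. It is classical (compare \citet[Section~9.1]{MT2009} and \citet[Lemma~2]{ASS2017}), and we prove it by the familiar device of taking a supremum.

\begin{lemma}\label{hit}
Let $\{\xi_n\}$ be a time homogeneous Markov chain on any measurable space. Suppose that a measurable set $A$ and a number $\gamma>0$ satisfy $\liminf_n\Pb_x(\xi_n\in A)\ge\gamma$ for every state $x$. Then $\Pb_x(\tau_A<\infty)=1$ for every $x$.
\end{lemma}
\begin{proof}
Let $h(x)=\Pb_x(\tau_A=\infty)$ and $s=\sup_xh(x)$. The Markov property at time $n\ge1$ gives
$$h(x)\le\E_x\big(\I(\xi_n\notin A)\,h(\xi_n)\big)\le s\,\Pb_x(\xi_n\notin A).$$
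Let $n\to\infty$ and take the supremum over $x$. Then $s\le(1-\gamma)s$, so $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $U=(c,d)$. Since $U$ is open, convergence in distribution gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}\Pb_x(X_n\in C)\ge\pi(U)\quad\mbox{for every } x\in\R.
\end{equation}

\smallskip
\noindent\emph{Part (b), Harris recurrence.} Fix $a\in\R$. The infinitely many events $\{\rho_1\neq0,\ \rho_1x+\epsilon_1=a\}$, $x\in C$, are pairwise disjoint, and each has probability at least $\alpha\phi(\{a\})$. Thus $\phi$ has no atoms, and $\phi(U)=\phi(C)>0$. By stationarity,
$$\pi(U)\ge\int_CP(x,U)\,\pi(dx)\ge\alpha\phi(U)\pi(C)>0.$$
Now let $\phi(A)>0$. By \eqref{minor}, $\Pb_x(X_{n+1}\in A)\ge\alpha\phi(A)\Pb_x(X_n\in C)$. In view of \eqref{lower}, Lemma~\ref{hit} applies to $A$ with $\gamma=\alpha\phi(A)\pi(U)$. This proves Harris recurrence.

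\smallskip
\noindent\emph{Part (b), regeneration.} Write $\alpha\phi=\beta\nu$, where $\beta=\alpha\phi(\R)>0$ and $\nu$ is a probability measure. Let $(X_n,J_n)$ be the Markov chain on $\R\times\{0,1\}$ that moves from $(x,i)$, for either value of $i$,
\begin{equation}\label{split}
\begin{array}{ll}
\mbox{into } B\times\{1\} & \mbox{with probability } \beta\,\I(x\in C)\,\nu(B),\\[2pt]
\mbox{into } B\times\{0\} & \mbox{with probability } P(x,B)-\beta\,\I(x\in C)\,\nu(B).
\end{array}
\end{equation}
The second quantity is nonnegative by \eqref{minor}. The two add up to $P(x,B)$, so the first coordinate has the law of the sequence \eqref{model}. The marks $J_n$ can therefore be attached to the given sequence, by drawing them from their conditional law given the whole path.

Let $T_1<T_2<\cdots$ be the times $n\ge1$ at which $J_n=1$. From the state $(x,i)$, the probability that $J_{n+1}=1$ is $\beta\Pb_x(X_n\in C)$. So Lemma~\ref{hit} applies to $\R\times\{1\}$ with $\gamma=\beta\pi(U)$, and $T_1$ is almost surely finite under every initial law.

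Let $G$ be an event determined by the marked chain before time $n$. By \eqref{split},
\begin{equation}\label{fresh}
\Pb(G,\ J_n=1,\ X_n\in B)=\Pb(G,\ J_n=1)\,\nu(B).
\end{equation}
The event $\{T_j=n\}$ is the intersection of such an event with $\{J_n=1\}$. Hence, by \eqref{fresh} and the Markov property at time $n$, given $T_j=n$ the marked chain from time $n$ on is independent of the marked chain before time $n$, and it starts from the law $\nu\otimes\delta_1$. This law depends on neither $n$ nor $j$. By induction all $T_j$ are finite, and for each $j\ge1$ the cycle $\eta_j$ is independent of $(\eta_0,\ldots,\eta_{j-1})$ and has a law not depending on $j$. Thus $\{X_n\}$ is regenerative.

\smallskip
\noindent\emph{Part (a).} If $\pi(U)>0$, then \eqref{exception} does not hold, and by \eqref{lower} Lemma~\ref{hit} applies to $C$. If $\pi(U)=0$, then an endpoint $a$ of $C$ is an atom, and $\pi=\delta_a$ by Theorem~\ref{atoms}. Stationarity then gives $\rho_1a+\epsilon_1=a$ almost surely, so that, under $\Pb_x$,
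$$X_n-a=Z_n(x-a)\to0.$$
If $\Pb(\rho_1<0)>0$, then almost surely $Z_n$ changes sign infinitely often, and so $X_n$ visits $C$. Otherwise \eqref{exception} holds and $X_n-a$ keeps its sign. In that case $C$ is never reached from $x<c$ when $a=c$, or from $x>d$ when $a=d$.
\end{proof}

\noindent\textbf{Example 1:} Let $\rho_1$ be uniform on $(0,1)$, $\epsilon_1=0$ and $C=[0,1]$. Then \eqref{moments} holds, $X_\infty=0$ and $\pi(C)=1$. The chain started at $-1$ stays negative, so it never visits $C$. Note that $\pi$ has an atom here although the pair $(\rho_1,\epsilon_1)$ is not constant.

\medskip
\noindent\textbf{Remark 1.} The same proof covers the case $\Pb(\rho_1=0)>0$. There $S_n+Z_nx$, which has the law of $X_n$ under $\Pb_x$, almost surely equals $X_\infty$ for all large $n$. So \eqref{lower} holds with $\pi(C)$ in place of $\pi(U)$, and the three applications of Lemma~\ref{hit} need no argument about atoms.

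\section{Mean length of the cycles}
The estimation results of \citet{ASS2017} use positive recurrence as well as regeneration. This follows from \eqref{fresh} by the standard last-exit proof of the formula of \citet{K1947}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}(b), $\{X_n\}$ is positive recurrent, and the regeneration times constructed above satisfy
$$\E(T_2-T_1)=\frac{1}{\alpha\,\phi(\R)\,\pi(C)}.$$
\end{corollary}
\begin{proof}
The law of $L=T_2-T_1$ does not depend on the initial law, so let $X_0$ have law $\pi$. Then $\Pb(J_k=1)=\beta\pi(C)$ for all $k\ge1$. By \eqref{fresh}, given $J_k=1$, the waiting time until the next mark $1$ has the law of $L$. Decomposing according to the last $k\in\{1,\ldots,n\}$ with $J_k=1$, we get
$$\Pb(T_1\le n)=\beta\pi(C)\sum_{k=1}^n\Pb(L>n-k).$$
As $n\to\infty$, this becomes $1=\beta\pi(C)\,\E L$.
\end{proof}

\section{Appendix}
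\begin{proof}[Proof of Theorem~\ref{limit}]
By \eqref{moments} and the strong law of large numbers, almost surely
$$|Z_n|^{1/n}\to\exp(\E\log|\rho_1|)<1\qquad\mbox{and}\qquad n^{-1}(\log|\epsilon_n|)^+\to0.$$
Hence $Z_n\to0$, and $\sum_kZ_{k-1}\epsilon_k$ converges absolutely by the root test. From \eqref{model},
$$X_n=Z_nX_0+\sum_{k=1}^n\rho_n\cdots\rho_{k+1}\,\epsilon_k,$$
where the empty product is $1$. Reversing the order of the first $n$ pairs $(\rho_k,\epsilon_k)$ shows that $X_n$ has the law of $Z_nX_0+S_n$, which tends to $X_\infty$ almost surely.
\end{proof}

\end{document}
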